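# A Sharp Chain Rule for the Maximal AUC of Arbitrarily Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows how much the best possible AUC (area under the ROC curve) of a binary classification problem must grow when a feature is added, whatever the dependence between the features. Suppose that the new feature reaches an AUC of at least $\frac12+\theta$ within each group of observations that the existing features cannot tell apart. Then the maximal AUC rises from $A$ to a value $A_+$ with

$$A_+(1-A_+)\le \frac{A(1-A)}{1+3\theta^2}.$$

The constant 3 is optimal both near chance level and near perfect classification. The inequality can be iterated over any number of features, and it holds for finite datasets as well as for populations. The proof constructs explicit scores from two ranks. A numerical illustration closes the paper.

## 1. Introduction

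When a classifier performs poorly, one can improve the model or collect more features. Michelucci, Sperti, Piga, Venturini and Deriu [1] address this choice with the ILD algorithm. It groups observations with equal categorical features into *buckets* and returns the largest AUC that any model can reach on them. We call this value the *ceiling*. If the ceiling is too low, the dataset has to be enriched. Their algorithm does not say what enrichment is guaranteed to achieve, and informative markers are known to raise the AUC by surprisingly little [2].

Existing answers rest on structural assumptions. For independent Gaussian features, squared detectability indices add [3], and the effect of correlation has been studied in parametric models [4, 5]. If the features are independent given the class, the ceiling is submodular [6]. In that case the index $G=2A-1$ is a total variation distance between product measures. The inequality of Kontorovich [7] then gives $G\ge0.1798\min\{1,(\sum g_i^2)^{1/2}\}$ in terms of the individual indices $g_i$; see [8] for more recent estimates for product measures. As stressed in [1], however, conditional independence is seldom realistic.

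Boosting analyses [9, 10] allow dependence and show that many weakly informative splits give a strong classifier. They control the end result of a construction, rather than the gain in AUC over an arbitrary existing set of features. For the Bayes error no positive one-step gain can be guaranteed: with balanced classes, a second independent copy of a binary symmetric feature leaves it unchanged.

This paper makes two contributions. The first is a one-step rule for the AUC that holds for every baseline and every dependence structure. Its only input on the new feature is its AUC within buckets, that is, its covariate-specific AUC [11]. One consequence is $G\ge0.654\min\{1,(\sum g_i^2)^{1/2}\}$ with no independence assumption, where the $g_i$ are now within-bucket indices. The second contribution is that the constant of the rule is optimal at both ends of the AUC scale, for two different reasons.

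Section 2 fixes the notation. Section 3 constructs four families of scores, and Section 4 combines them to prove the rule. Section 5 gives applications and Section 6 concludes. One analytic lemma is proved in Appendix A.

## 2. Mathematical Notation and Bucket Refinement

Let $P_j$ and $Q_j$ be the probabilities of bucket $j$ in class 0 and class 1. For a dataset, they are the relative frequencies within each class. Following [1], a bucket is *imperfect* if $P_jQ_j>0$.

**Definition 2.1.** The *ceiling* $A$ is the largest AUC of a score that depends only on the bucket, with ties counted as one half. The *index* is $G=2A-1$.

Sorting by $Q_j/P_j$ puts every pair of buckets in the better of its two orders. This gives the known formula (see [6])

$$G=\frac12\sum_{j,k}|P_jQ_k-P_kQ_j|=1-\sum_{j,k}\min(P_jQ_k,P_kQ_j).\tag{1}$$

A new feature splits each bucket into sub-buckets. Their ceiling and index are denoted by $A_+$ and $G_+$. By the triangle inequality, $G_+\ge G$.

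**Definition 2.2.** The new feature has *strength* $g\in[0,1]$ if, in every imperfect bucket, its two class-conditional distributions have index at least $g$.

These distributions may vary arbitrarily from bucket to bucket. Throughout Section 3 the new feature has strength $g\in(0,1)$, and

$$e_0=\frac{1-g}2,\qquad e_1=\frac{1+g}2,\qquad p=\frac34g^2 .$$

Logarithms are natural.

## 3. Mathematical Framework

### 3.1. Interval scores

Lay out the buckets in order of decreasing $Q_j/P_j$ as consecutive subintervals of $[0,1]$ of lengths $P_j$. The *rank* $U$ of an observation is a uniform point in the subinterval of its bucket. Then $U$ is uniform under $P$, and $\mathbb E_QU=1-A$.

Within each imperfect bucket, define a rank $V$ from the new feature in the same way, using independent randomization. Put $V=0$ if $P_j=0$, and take $V$ uniform if $Q_j=0$. Under $P$, the ranks $U,V$ are independent and uniform. Under $Q$, we have $\mathbb E_Q[V\mid U]\le e_0$.

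An *interval score* assigns to each $u\in[0,1]$ an interval $[\ell(u),r(u)]\subset[0,\infty)$ and sets

$$W=\ell(U)+\big(r(U)-\ell(U)\big)V,\qquad c(u)=e_1\ell(u)+e_0r(u).$$

**Lemma 3.1.** *Suppose that $c(u)\le a+bu$ on $[0,1]$ and that*

$$\mathbb E_P(t-W)_+\le t^2/2\qquad(0\le t\le1).\tag{2}$$

*Then $G_+\ge bG+1-b-2a$. Condition (2) holds whenever $W$ has density at most 1 under $P$.*

*Proof.* First, $\mathbb E_QW\le \mathbb E_Qc(U)\le a+b(1-A)$.

Next, an event $B$ with $P(B)=t$ satisfies $\mathbb E_P[W;B]\ge t^2-\mathbb E_P(t-W)_+\ge t^2/2$. Let $L$ be the likelihood ratio $Q/P$ on the sub-buckets. Since $W\ge0$,

$$\mathbb E_QW\ge\mathbb E_P[LW]=\int_0^\infty\mathbb E_P[W;L>y]\,dy\ge\frac12\int_0^\infty P(L>y)^2dy=1-A_+ ,$$

where the last equality is (1). Comparing the two bounds proves the inequality. The last assertion follows by integration. ∎

The constant interval $[0,1]$ gives

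$$G_+\ge g.\tag{3}$$

### 3.2. Proportional intervals

**Lemma 3.2.** $G_+\ge G+p(1-G)$.

*Proof.* For $h>0$ take $\ell(u)=uhe^{-h}/\sinh h$ and $r(u)=uhe^{h}/\sinh h$. The interval has length $2hu$. A given $w>0$ belongs to it only for $\log u$ in a set of length at most $2h$, so $W$ has density at most 1 under $P$. Moreover,

$$c(u)=(h\coth h-gh)u\le(1+h^2/3-gh)u .$$

Choose $h=3g/2$ and apply Lemma 3.1 with $a=0$ and $b=1-p$. ∎

Near chance level this gain is of order $g^2$, whereas the theorem requires order $g$. The remaining three families close the gap.

### 3.3. Intervals that touch an endpoint

**Lemma 3.3.** *Let $H=-e_0\log e_0-e_1\log e_1$ and $\gamma=g/(1+\sqrt{1-g^2})$. Then*

$$G_+\ge g+H(G-\gamma).$$

*Proof.* Put $u_0=\sqrt{e_0}/(\sqrt{e_0}+\sqrt{e_1})=(1-\gamma)/2$, and prescribe $c(u)=e_0+H(u-u_0)$. This is realized by the intervals $[0,c(u)/e_0]$ for $u\le u_0$ and $[(c(u)-e_0)/e_1,1]$ for $u>u_0$.

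We have $-e_1\log e_1<e_0$ and $-e_0\log e_0\le e_1\sqrt{e_0}$, so $H<e_0+\sqrt{e_0e_1}$. Hence

$$r_0:=r(0)=1-\frac H{e_0+\sqrt{e_0e_1}}>0,\qquad \ell_1:=\ell(1)=\frac H{e_1+\sqrt{e_0e_1}}<1 .$$

Under $P$, the score lies in $[0,1]$ and has mean

$$\frac12-\frac{Hu_0^2}{4e_0}+\frac{H(1-u_0)^2}{4e_1}=\frac12 .$$

Its density is

$$f(w)=-\frac1H\Big[e_0\log\max(w,r_0)+e_1\log\big(1-\min(w,\ell_1)\big)\Big].$$

This function increases up to $\min(r_0,\ell_1)$ and decreases after $\max(r_0,\ell_1)$. In between, it is constant if $\ell_1\le r_0$, and it is at least 1 by Gibbs' inequality if $r_0<\ell_1$. Thus $\{f\ge1\}$ is an interval.

The function $\mathbb E_P(t-W)_+-t^2/2$ is therefore concave, then convex, then concave. It vanishes together with its derivative at $t=0$ and $t=1$, so it is nonpositive. Lemma 3.1 gives the claim. ∎

### 3.4. Spiral intervals

The last two families slide a window of fixed width along a curve, in the spirit of dithered quantization [12]. For the first, the curve is a damped oscillation, which makes $c$ exactly affine outside an initial layer.

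**Lemma 3.4.** *Let $\kappa>0$, and define $q$ by $q/(1-0.6q)=p(1+\kappa^{-2})$. If $q\le0.37$, then*

$$G_+\ge G+q\Big[\tanh\Big(\frac{\pi\kappa}2-\frac{q_*}4\Big)-G\Big]$$

*for a number $q_*$ satisfying*

$$0<q_*\le0.56,\qquad \frac1{q_*}\ge\frac1q-\frac{1.7\kappa^2}{1+\kappa^2}.\tag{4}$$

*Proof.* Lemma A.1 provides $\zeta=h+i\delta$ with $h=\kappa\delta$ and $0<\delta<\pi/2$, and a number $g_*\in(0,g]$, such that

$$\zeta\coth\zeta-g_*\zeta=1-q .\tag{5}$$

The feature also has strength $g_*$, so we use $e_0,e_1$ computed from $g_*$. Write

$$\frac{\sinh\zeta}{\zeta}=\frac12\int_{-1}^1e^{\zeta y}dy=\rho\, e^{\zeta y_0},\qquad \rho>0,\quad |y_0|<1.\tag{6}$$

This is possible because the argument of the integral lies in $(-\delta,\delta)$. Lemma A.1 also gives $\log\rho\ge-q_*/2$, with $q_*$ as in (4).

*The intervals.* Let $J(x)=e^{hx}(\kappa\sin\delta x-\cos\delta x)$ and $X=\pi/\delta>2$. Then $J'(x)=\delta(1+\kappa^2)e^{hx}\sin\delta x$. So $J$ increases from $-1$ to $e^{\pi\kappa}$ on $[0,X]$ and decreases on $[X,2X]$. Set $F=1+J$ on $[0,\infty)$ and $F=0$ on $(-\infty,0]$; this function is $C^1$. For $-1\le x\le X-y_0$ define

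$$\ell=F(x-1),\qquad r=F(x+1),\qquad u=\frac12\int_{x-1}^{x+1}F .$$

Since $J$ is the real part of a multiple of $e^{\zeta x}$, (6) gives $u=1+\rho J(x+y_0)$ for $x\ge1$. It follows that $du/dx=(r-\ell)/2$ is positive in the interior of the range, and that $u$ runs from 0 to $Z=1+\rho e^{\pi\kappa}$. Dividing $\ell,r,u$ by $Z$ defines an interval score. We check the hypotheses of Lemma 3.1 before this division.

*The density.* We have $du/(r-\ell)=dx/2$. Suppose that $F(x-1)<w<F(x+1)$, and let $y\in[0,X]$ solve $F(y)=w$. Since $F$ is nondecreasing on $(-\infty,X]$ and $x-1<X$, we get $x-1<y<x+1$. These $x$ form a set of length at most 2, so the density of $W$ is at most 1.

*The function $c$.* By (5), $e_1e^{-\zeta}+e_0e^{\zeta}=(1-q)\sinh\zeta/\zeta$. Hence $c=q+(1-q)u$ for $x\ge1$. For $|x|<1$,

$$\frac{dc}{du}=\frac{2e_0F'(x+1)}{F(x+1)} .$$

This is nonincreasing, because $F$ is the primitive of a log-concave function on $(0,X)$ and so is log-concave there. Thus $c$ is concave in $u$ on the initial layer and joins the line $q+(1-q)u$ tangentially. It therefore lies below this line.

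Lemma 3.1 applies with $a=q/Z$ and $b=1-q$. It remains to note that $1-2/Z=\tanh\big((\pi\kappa+\log\rho)/2\big)$. ∎

### 3.5. Sine intervals

The boundary loss $q_*/4$ in Lemma 3.4 is too large when $G$ is small. In that range we treat the two classes symmetrically.

**Lemma 3.5.** *Let $0<\delta\le\pi/4$ and $s=\sin\delta$, and put*

$$\alpha=\frac12+\frac{\sin2\delta}{4\delta},\qquad \varphi=\frac s\delta\Big(\frac\pi4+\frac{\delta^3}{15}\Big),\qquad \eta(G)=\sqrt{\frac{2G^3}{3(2-G)}} .$$

*Then $1-\alpha^2\le\frac23s^2$, and*

$$G_+\ge\alpha G+gs\big(\varphi-\eta(G)\big).$$

*Proof.* In this proof expectations are under $(P+Q)/2$, and a tilde denotes an independent copy. Let $S=(Q_j-P_j)/(Q_j+P_j)$ on bucket $j$, and define $S_+$ likewise on sub-buckets. Then $\mathbb ES=0$, and $S$ is the conditional mean of $S_+$ given the bucket. By (1),

$$G=\mathbb E|S-\tilde S|,\qquad G_+=\mathbb E|S_+-\tilde S_+|.$$

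The same formula shows that, within a bucket, the mean absolute difference of $S_+$ is at least $g(1-S^2)$.

Now let $U$ be the randomized increasing rank of $S$, and $V$ that of $S_+$ within its bucket. Scale both to be uniform on $[-1,1]$; they are independent. The usual covariance formula for the mean absolute difference gives $G=2\mathbb E[US]$. If $W=m(U)+\beta(U)V$ is uniform on $[-1,1]$ and $\beta\ge0$, the rearrangement inequality gives

$$G_+\ge2\mathbb E[WS_+]\ge2\mathbb E[m(U)S]+g\,\mathbb E[\beta(U)(1-S^2)].\tag{7}$$

*The intervals.* Let $F(x)=\sin x$ on $[-\pi/2,\pi/2]$, extended by $\pm1$. For $|x|\le\pi/2+\delta$ define

$$m\pm\beta=F(x\pm\delta),\qquad u=\frac1{2\delta}\int_{x-\delta}^{x+\delta}F .$$

Then $du/dx=\beta/\delta$. Every $w\in(-1,1)$ is covered for a set of $x$ of length $2\delta$, so $W$ is uniform. As functions of $u$, $m$ is odd and $\beta$ is even. On the central part $|x|\le\pi/2-\delta$,

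$$u=\frac s\delta\sin x,\qquad \beta=s\cos x,\qquad \frac{dm}{du}=\delta\cot\delta .$$

On the right outer part, with $\psi=(\pi/2+\delta-x)/2\in[0,\delta]$,

$$1-u=\frac2\delta\int_0^\psi\sin^2t\,dt,\qquad\beta=\sin^2\psi,\qquad\frac{dm}{du}=\delta\cot\psi .$$

Direct integration gives

$$2\int_0^1m\,du=\alpha,\qquad \mathbb E\beta=\frac{\pi s^2}{4\delta}+\frac32d,\qquad\text{where } d=1-\alpha-\frac{s^2}3 .$$

The alternating series $d=\frac2{45}\delta^4\big(1-\frac4{21}\delta^2+\frac1{63}\delta^4-\cdots\big)$ yields

$$\tfrac2{45}\delta^4(1-\delta^2/5)\le d\le\tfrac2{45}\delta^4(1-\delta^2/6).$$

Since $s^2\le\delta^2(1-\delta^2/5)$, the lower bound gives $\mathbb E\beta\ge s\varphi$. Since $1-\alpha\ge\frac13\delta^2(1-\delta^2/5)$ and $\delta^2\le\frac34$, the upper bound gives $2d\le(1-\alpha)^2$. This is equivalent to $1-\alpha^2\le\frac23s^2$.

*The first term of (7).* On $[0,1]$, the function $m(u)-\alpha u$ is convex, vanishes at 0 and has integral 0. Hence $\int_v^1(m-\alpha u)\,du\ge0$ for $v\in[0,1]$, and by oddness for all $v\in[-1,1]$. The variable $S$ is a nonnegative combination of the centered steps

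$$\chi_v=\mathbf 1\{U>v\}-\frac{1-v}2 .$$

Therefore $2\mathbb E[m(U)S]\ge\alpha G$.

*The term $\mathbb E[\beta S^2]$.* We first show that $\beta\le s\sqrt{1-u^2}$. This is clear on the central part. On the outer part, $u\ge2/\pi>1/2$, and concavity of the sine gives $1-u\ge\frac{2\psi}{3\delta}\sin^2\psi$. Since $\sin^2\psi/\psi$ increases on $(0,\pi/4]$,

$$1-u^2\ge\frac\psi\delta\sin^2\psi\ge\frac{\sin^4\psi}{s^2}.$$

Next, $2\mathbb E[U\chi_v]=(1-v^2)/2$ and $\mathbb E[(1-U^2)\chi_v^2]=(1-v^2)^2/6$. Minkowski's inequality gives

$$\mathbb E[(1-U^2)S^2]\le\tfrac23G^2 .$$

Finally let $\nu=\mathbb ES^2$, which we may assume positive. Since $|S-\tilde S|\le1-S\tilde S$, the Cauchy–Schwarz inequality gives

$$(2\nu)^2\le G\,\mathbb E|S-\tilde S|^3\le G\,\mathbb E\big[(S-\tilde S)^2(1-S\tilde S)\big]=G(2\nu+2\nu^2).$$

Thus $\nu\le G/(2-G)$. One more application of Cauchy–Schwarz gives $\mathbb E[\beta S^2]\le s\,\eta(G)$, and (7) completes the proof. ∎

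## 4. The Chain Rule

### 4.1. Statement and proof

**Theorem 4.1 (Chain Rule).** *If the new feature has strength $g$, then*

$$1-G_+^2\le\frac{1-G^2}{1+\frac34g^2}.\tag{8}$$

*Equivalently, if its ceiling is at least $\frac12+\theta$ in every imperfect bucket, then $A_+(1-A_+)\le A(1-A)/(1+3\theta^2)$.*

*Proof.* The cases $g\in\{0,1\}$ and $G=1$ are immediate. Otherwise put

$$T=\sqrt{\frac{G^2+p}{1+p}},\qquad\lambda=\frac GT\in[0,1).$$

We must show that $G_+\ge T$. Note that

$$T^2-G^2=p(1-T^2),\qquad T^2=\frac p{1+p-\lambda^2}.\tag{9}$$

For fixed $g$, both $T$ and $\lambda$ increase with $G$, and $T$ is convex in $G$. We distinguish four cases.

**Case 1: $\lambda\le0.82$.** Put $z=g^2$ and $w=\sqrt{0.3276+0.75z}$. By (9),

$$T\le T_1:=\frac{\sqrt3\,g}{2w},\qquad G\le0.82\,T_1 .$$

If $z\ge0.57$, then $T_1\le g$ and (3) suffices. Inequality (3) also suffices if $G\le\gamma$. Indeed, $T\le g$ then follows from $4/(1+\sqrt{1-z})^2\le1+3z$, which holds on $[0,1]$ by convexity.

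The bound of Lemma 3.3 is affine in $G$ and equals $g$ at $G=\gamma$. By convexity of $T$, it remains to check it at $G=0.82\,T_1$, for $z\le0.57$. The required inequality is

$$\Big(1-\frac{H\gamma}g\Big)w\ge\frac{\sqrt3}2(1-0.82H).\tag{10}$$

The series $H=\log2-\sum_{k\ge1}z^k/(2k(2k-1))$ gives

$$\log2-z/2-z^2/5\le H\le\log2-z/2 .$$

On $[0,0.57]$, convexity gives $\gamma/g\le\frac12+\frac z5$, and concavity gives $w\ge0.5723+0.52z$. So the left side of (10) is at least

$$(0.6534+0.11z+0.1z^2)(0.5723+0.52z)\ge0.3739+0.40z+0.11z^2 .$$

The right side is at most $0.3738+0.36z+0.15z^2$. This proves (10).

**Case 2: $\lambda>0.82$ and $T\le0.2$.** In Lemma 3.5, $\alpha$ decreases from 1 to $\frac12+\frac1\pi<0.82$ as $\delta$ runs over $(0,\pi/4]$. Choose $\delta$ so that $\alpha=\lambda$. By (9) and $1-\alpha^2\le\frac23s^2$,

$$T-\alpha G=\sqrt{1-\alpha^2}\,\sqrt{p(1-T^2)}\le gs\sqrt{(1-T^2)/2}.$$

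Since $\eta(G)\le\alpha^{3/2}\eta(T)$, it suffices to prove

$$\varphi\ge\alpha^{3/2}\eta(T)+\sqrt{(1-T^2)/2}.\tag{11}$$

The right side increases on $[0,0.2]$. Indeed, $\alpha^{3/2}\ge0.74$ and $\eta'(T)\ge\frac12\sqrt{3T}$, while the square root has derivative at least $-T$. The right side is therefore at most $0.0545\,\alpha^{3/2}+0.6929$.

As a function of $\delta$,

$$(\log\varphi)'\le-\delta/3+\delta/5 .$$

Hence $\varphi\ge\varphi(\pi/4)>0.736$ and $\varphi'\le-0.09\,\delta$. Also $|\alpha'|\le2\delta/3$, so $\varphi-0.0545\,\alpha^{3/2}$ is decreasing. At $\delta=\pi/4$ it exceeds $0.736-0.041=0.695$. This proves (11).

**Case 3: $\lambda>0.82$ and $p\ge0.3$.** By (9), $G>0.56$, so $1-G\le p(1+G)$. Lemma 3.2 gives

$$1-G_+^2\le(1-p)(1-G)\big(1+G+p(1-G)\big)\le(1-p)(1+p^2)(1-G^2).$$

Since $(1-p)(1+p^2)(1+p)\le1$, (8) follows.

**Case 4: $\lambda>0.82$, $T>0.2$ and $p<0.3$.** Apply Lemma 3.4 with

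$$\kappa=\frac{3T}{2\sqrt{1-T^2}}>0.3 .$$

Now write $z=\kappa^2$, so that $T^2=z/(z+\frac94)$. By (9), $p/z=\frac49(1-\lambda^2)\le0.1456$. Hence $p(1+1/z)\le0.4456$ and $q<0.37$, as the lemma requires. Moreover,

$$\frac1q=0.6+\frac9{4(1-\lambda^2)(1+z)}.\tag{12}$$

We claim that $q_*\le\kappa/2$. For $\kappa\ge1.12$ this follows from $q_*\le0.56$. For $0.3\le\kappa\le1.12$, (4) and (12) give

$$\frac1{q_*}\ge\frac{7.46-1.1\kappa^2}{1+\kappa^2}\ge\frac2\kappa .$$

The last step holds because $7.46\kappa-1.1\kappa^3-2-2\kappa^2$ is concave and is positive at both endpoints.

Thus $\Lambda:=\pi\kappa/2-q_*/4\ge(\pi/2-1/8)\kappa$. In particular $\Lambda^2\ge2.09z$, and

$$\cosh^2\Lambda\ge(1+1.045z+0.18z^2)^2\ge(1+z)^2(1+0.09z).\tag{13}$$

By (12), the bound of Lemma 3.4 is at least $T$ exactly when

$$\tanh\Lambda\ge R(\lambda):=T\Big[0.6+0.4\lambda+\frac9{4(1+\lambda)(1+z)}\Big].$$

For fixed $z$, the function $R$ is convex. So $R(\lambda)$ is at most the larger of

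$$R(1)=T\,\frac{z+2.125}{1+z}\qquad\text{and}\qquad R(0.82)\le T\,\frac{0.928z+2.165}{1+z}.$$

Substituting $T^2=z/(z+2.25)$ in either expression and expanding gives

$$1-R(\lambda)^2\ge\frac{2.25+0.8z}{(2.25+z)(1+z)^2}\ge\frac1{(1+z)^2(1+0.09z)} .$$

By (13), this is at least $1-\tanh^2\Lambda$, which completes the proof. ∎

### 4.2. Optimality of the constant

**Theorem 4.2.** *Fix $\varepsilon>0$. The constant $\frac34$ in (8) cannot be increased, even if (8) is required only for $G<\varepsilon$, or only for $G>1-\varepsilon$.*

*Proof. Near chance level.* Take two buckets with masses $(P_j,Q_j)$ equal to $(\frac{1+G}2,\frac{1-G}2)$ and $(\frac{1-G}2,\frac{1+G}2)$. Their index is $G$. Let a binary feature split each of them into a part of masses $(\frac{1-G}2,\frac{1-G}2)$ and a remainder that contains one class only. By (1), the strength is $g=2G/(1+G)$, and $G_+=2G-G^2$. Therefore

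$$\frac1{g^2}\Big(\frac{1-G^2}{1-G_+^2}-1\Big)\longrightarrow\frac34\qquad(G\to0).$$

*Near perfect classification.* Consider a feature with $K\ge2$ values and masses

$$P_k=\frac{1-\tau x_k}K,\qquad Q_k=\frac{1+\tau x_k}K,\qquad x_k=\frac{2k-K-1}K,\qquad 0<\tau<1 .$$

Its index is $g=\frac23\tau(1-K^{-2})$. Its Bhattacharyya coefficient $B=\sum_k\sqrt{P_kQ_k}$ satisfies

$$\frac{B^{-2}-1}{g^2}\longrightarrow\frac{3}{4(1-K^{-2})}\qquad(\tau\to0).\tag{14}$$

Let $G_N$ be the index of $N$ conditionally independent copies. By (8), $G_N\to1$. By (1),

$$1-G_N=B^{2N}\,\mathbb Ee^{-|Z_N|},$$

where $Z_N$ is a sum of $N$ independent symmetric bounded variables. Each is a difference of two copies of $\frac12\log(Q_k/P_k)$, with $k$ drawn with probability $\sqrt{P_kQ_k}/B$. Jensen's inequality gives $1-G_N\ge B^{2N}e^{-O(\sqrt N)}$.

If (8) held with a constant $C$ for all $G>1-\varepsilon$, then $1-G_N=O((1+Cg^2)^{-N})$, and hence $1+Cg^2\le B^{-2}$. Using (14) and letting $K\to\infty$ gives $C\le\frac34$. ∎

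## 5. Application to Dataset Enrichment

Iterating Theorem 4.1 from the empty set of features gives the following.

**Corollary 5.1.** *Let $F_1,\dots,F_N$ be categorical features with any joint distribution. If $F_i$ has strength $g_i$ with respect to the buckets of $F_1,\dots,F_{i-1}$, then their joint ceiling satisfies*

$$A\ge\frac12+\frac12\sqrt{1-\prod_{i=1}^N\Big(1+\frac34g_i^2\Big)^{-1}} .$$

Since the product of the factors $1+\frac34g_i^2$ is at least $1+\frac34\sum g_i^2$, we obtain $G\ge\sqrt{3/7}\,\min\{1,(\sum g_i^2)^{1/2}\}$. This is the bound stated in the Introduction. The same formula thus gives square-root growth near chance level and exponential convergence near 1.

A feature may be informative only on a set $E$ of buckets with $P(E)Q(E)>0$. Formula (1) is a sum over pairs of buckets, and splitting decreases no term of it. Applying Theorem 4.1 inside $E$ therefore gives

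$$G_+-G\ge P(E)Q(E)\Big(\sqrt{\frac{G_E^2+p}{1+p}}-G_E\Big),$$

where $G_E$ is the index of the existing features conditional on $E$.

As an illustration, [1] reports a ceiling of 0.78 for the Framingham data. On those data, any further feature with within-bucket AUC at least 0.70 would raise the ceiling above 0.81. Six such features, each assessed within the buckets of its predecessors, would raise it above 0.90.

## 6. Conclusions

The ceiling computed by the ILD algorithm obeys a multiplicative law in $A(1-A)$, with an optimal constant and no assumption on dependence. The law can be used:

- to guarantee a minimum gain from a candidate feature;
- to bound the number of features needed to reach a target AUC;
- to conclude from a small gain that the feature is weak in at least one bucket.

Two limitations remain. First, the constant is proved optimal at the two ends of the AUC scale; the exact minimum of $A_+$ for each intermediate pair $(A,\theta)$ is not determined here. Second, strength is defined by the worst bucket of a set. A sharp rule in terms of the whole distribution of within-bucket AUCs is a natural next question.

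## Appendix A. Parameters of the Spiral

**Lemma A.1.** *Let $\kappa>0$ and $0<q\le0.37$. There are $\zeta=\delta(\kappa+i)$, with $\delta>0$ and $|\zeta|^2\le\frac32$, and $g_*>0$ such that (5) holds and*

$$\tfrac34g_*^2(1+\kappa^{-2})\le\frac q{1-0.6q}.\tag{15}$$

*The number $\rho$ in (6) satisfies $\log\rho\ge-q_*/2$ for some $q_*$ obeying (4).*

In the setting of Lemma 3.4, inequality (15) says that $g_*\le g$.

*Proof.* For $\zeta=h+i\delta$ with $\delta>0$, equation (5) determines real numbers $g_*(\zeta)$ and $q(\zeta)$. Put $n=|\zeta|^2$, and let $K$ run over $\pi^2,4\pi^2,9\pi^2,\dots$. The expansion $\zeta\coth\zeta=1+\sum_K2\zeta^2/(\zeta^2+K)$ gives

$$g_*(\zeta)=4h\sigma,\qquad q(\zeta)=2n\omega,$$

where

$$\sigma=\sum_K\frac K{(K-n)^2+4Kh^2},\qquad\omega=\sum_K\frac{K-n}{(K-n)^2+4Kh^2}.$$

*Existence.* On the ray $h=\kappa\delta$, we have $q(\zeta)\to0$ as $n\to0$. At $n=\frac32$, replacing $h^2$ by $n$ in $\omega$ gives

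$$q(\zeta)\ge1-\frac n{\sinh^2\sqrt n}>0.37 .$$

So some $\zeta$ on the ray has $q(\zeta)=q$ and $n\le\frac32$. Fix it.

*Comparison with $h=0$.* Let $\sigma_0,\omega_0$ be the sums with the same $n$ and with $h=0$. Put

$$q_*=q_*(n)=2n\omega_0=1-\sqrt n\cot\sqrt n .$$

Then $q_*\le q_*(\frac32)<0.56$. Let $t=\omega/\omega_0=q/q_*\le1$.

Passing from $h=0$ to $h$ multiplies the $K$-th term of each sum by $(1+4Kh^2/(K-n)^2)^{-1}$, which increases with $K$. The ratio $K/(K-n)$ of corresponding terms decreases with $K$. Chebyshev's sum inequality therefore gives $\sigma\le t\sigma_0$.

*Proof of (15).* Differentiating $q_*(n)$ gives $4n\sigma_0=n-q_*+q_*^2$. Lambert's continued fraction

$$q_*=\cfrac n{3-\cfrac n{5-\cdots}}$$

gives $q_*\ge n/(3-n/5)$, that is, $x:=n/q_*\le3/(1+0.2q_*)$. Since $(x-1+q_*)^2/x$ increases with $x$ for $x>1-q_*$,

$$12n\sigma_0^2=\frac{3q_*(x-1+q_*)^2}{4x}\le q_*\frac{(1+0.4q_*+0.1q_*^2)^2}{1+0.2q_*}\le\frac{q_*}{1-0.6q_*}.$$

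The last step follows by expanding. Consequently,

$$\tfrac34g_*^2(1+\kappa^{-2})=12n\sigma^2\le\frac{t^2q_*}{1-0.6q_*}\le\frac{tq_*}{1-0.6tq_*},$$

where we used $t\le1$ and $q_*\le\frac56$. This is (15).

*Proof of (4).* We have $h^2=n\kappa^2/(1+\kappa^2)$ and $n\le3q_*$. Therefore

$$\frac{q_*}q=\frac1t\le1+\frac{4\pi^2h^2}{(\pi^2-\frac32)^2}\le1+\frac{1.7\,q_*\kappa^2}{1+\kappa^2}.$$

*The bound on $\rho$.* By (6), $\log\rho=(\operatorname{Re}-\kappa\operatorname{Im})\log(\sinh\zeta/\zeta)$. The map $\operatorname{Re}-\kappa\operatorname{Im}$ vanishes on the ray. Differentiating along the ray and using the definition of $q(\cdot)$ gives

$$-\log\rho=\int_0^1q(v\zeta)\,\frac{dv}v .$$

The series above show that $q(v\zeta)\le q_*(v^2n)\le v^2q_*(n)$. Hence $-\log\rho\le q_*/2$. ∎

## References

[1] U. Michelucci, M. Sperti, D. Piga, F. Venturini, M. A. Deriu, A model-agnostic algorithm for Bayes error determination in binary classification, arXiv preprint, July 2021.

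[2] N. R. Cook, Use and misuse of the receiver operating characteristic curve in risk prediction, *Circulation* 115 (2007).

[3] D. M. Green, J. A. Swets, *Signal Detection Theory and Psychophysics*, Wiley, 1966.

[4] P. F. Pinsky, C. S. Zhu, Building multi-marker algorithms for disease prediction: the role of correlations among markers, *Biomarker Insights* 6 (2011).

[5] S. Sabroso-Lasa, L. M. Esteban, T. Alcalá-Nalvaiz, F. J. Jurado, N. Malats, Evaluating the role of correlation among markers in prediction models, arXiv:2606.02062.

[6] L. Chen, H. Esfandiari, G. Fu, V. S. Mirrokni, Q. Yu, Feature cross search via submodular optimization, arXiv:2107.02139.

[7] A. Kontorovich, On the tensorization of the variational distance, arXiv:2409.10368.

[8] A. Avital, A. Kontorovich, R. Vershynin, G. Zou, Total variation distance between product distributions: an analytic proxy, arXiv:2609.21049.

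[9] M. Kearns, Y. Mansour, On the boosting ability of top-down decision tree learning algorithms, *J. Comput. System Sci.* 58 (1999).

[10] P. M. Long, R. A. Servedio, Boosting the area under the ROC curve, *Advances in Neural Information Processing Systems* 20 (2007).

[11] H. Janes, M. S. Pepe, Adjusting for covariate effects on classification accuracy using the covariate-adjusted receiver operating characteristic curve, *Biometrika* 96 (2009).

[12] L. Schuchman, Dither signals and their effect on quantization noise, *IEEE Trans. Commun. Technol.* 12 (1964).
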